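# The Price of Restructuring Deep Models One Layer at a Time for Parallel Distributed Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

To run a deep model on $P$ workers with little communication, the RePurpose algorithm of Abdi, Rashidi, Fekri and Krishna assigns the neurons of each layer optimally, given the previous layer. It never looks ahead. We ask how much this loses against restructuring all layers jointly, and answer for wide networks with independent Gaussian weights. RePurpose achieves a fraction of the best possible saving that tends to one as $P$ grows. At every depth $L\ge2$, the fraction that it misses is
$$\frac{\log\log P+O(1)}{4\log P}.$$
Exhaustive search over two or three layers at a time recovers almost all of this loss. In contrast, no algorithm with a width-independent Lipschitz constant recovers more than an $O(1/\log\log P)$ share of it, even with access to the whole network. Joint restructuring therefore has a computational gap for Lipschitz algorithms that appears only at second order, and the layer-wise rule attains their threshold to that order.

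## 1 Introduction

When a neural network is split across several workers, each edge between two workers must either be paid for in communication or be pruned at some cost in accuracy. The neurons of a layer can be reordered freely, so one may choose the split that makes this trade-off cheapest. RePurpose [1] does so from input to output, solving one assignment problem per layer. Each step is exactly optimal [1, Theorem 2]. However, the assignment of a layer also determines the problem faced by the next one, and that theorem does not address the total cost.

Earlier work bearing on this question falls into three groups:

- *Partitioning of deep models.* Besides [1], methods have been proposed for partitioning sparse networks [2] and for training with sparse communication [3]. De Reynal [4] optimizes a similar chain of assignment problems for Transformers by repeated sweeps over the layers. We know of no guarantee relating these methods to the joint optimum.

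- *Optimal values of random partition problems.* With random weights, balanced partitioning is a Potts spin glass [5, 6]. Layered models [7] are non-convex, and free energy formulas for non-convex models were obtained only recently [8, 9]. These formulas are variational. To our knowledge, no second-order expansion in the number of parts is known for the layered problem.

- *Limits of algorithms.* Huang and Sellke [10] found thresholds for Lipschitz algorithms in spin glasses, including multi-species spherical models. Huang, Sellke and Sun [11] treated perceptron models through stochastic control. In the related problem of finding a dense Gaussian submatrix, online algorithms stop at the constant fraction $4/(3\sqrt2)$ of the optimum [12, 13].

Some assumption on the weights is necessary. As an example, let the first layer have tiny weights that favor a partition $A$ of the hidden neurons. Let the second layer have large block-diagonal weights, with the inputs of each block spread evenly over the parts of $A$. RePurpose selects $A$ and then cuts a $1-1/P$ fraction of the large weights, whereas following the blocks costs almost nothing. The worst-case ratio of costs is thus unbounded. In this paper we take the weights to be independent Gaussians, and we compare RePurpose, the joint optimum, and the best Lipschitz algorithm.

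### Notations

There are $L$ weight matrices, $N$ neurons in each of the layers $0,\dots,L$, and $P$ workers. We assume that $n=N/P$ is an integer, and set
$$\Lambda=\log P,\qquad u=\sqrt{2\Lambda}.$$
The standard Gaussian density and upper tail are $\varphi$ and $\bar\Phi$. Let $\theta$ solve $\bar\Phi(\theta)=1/P$, and let $m_P$ be the expected maximum of $P$ independent standard Gaussians. Classically [14], both $\theta$ and $m_P$ equal
$$u-\frac{\log\Lambda}{2u}+O(1/u).\tag{1}$$
Shannon entropy is denoted by $\operatorname{Ent}$, and $C$ is an absolute constant that may change between lines.

## 2 Problem Statement and our Approach

An *assignment* $z$ gives each neuron $i$ a worker $z_i$, with $n$ neurons of every layer on each worker. The assignment of the input layer is fixed in advance. For permutation matrices $\boldsymbol\Pi^{(l)}$ that realize $z$, the objective of [1] at layer $l$ is
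$$\|\widehat{\boldsymbol W}-\boldsymbol\Pi^{(l-1)}\boldsymbol W^{(l)}(\boldsymbol\Pi^{(l)})^{\mathsf T}\|_F^2+\eta_1\|\widehat{\boldsymbol W}\|_0+\eta_2\|\boldsymbol M\odot\widehat{\boldsymbol W}\|_0,$$
where the mask $\boldsymbol M$ selects the cross-worker edges. The best $\widehat{\boldsymbol W}$ is obtained by hard-thresholding [1, Lemma 1]. Summing over the layers gives
$$\operatorname{cost}(z)=\sum_{\text{edges }ij}\min\big(W_{ij}^2,\ \eta_1+\eta_2\mathbb 1[z_i\ne z_j]\big).$$

Let the weights be independent $\mathcal N(0,1)$ variables, and fix $\eta_1\ge0$ and $\eta_2>0$. Other variances are covered by rescaling $\eta_1$ and $\eta_2$. Keeping an edge of weight $w$ inside a worker saves $\min(w^2,\eta_1+\eta_2)-\min(w^2,\eta_1)$. Let $\varsigma$ be the standard deviation of this saving, and let $f(w)$ be the saving centered and divided by $\varsigma$. Then $f$ is bounded and Lipschitz, and $G_{ij}=f(W_{ij})$ has mean zero and variance one.

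All assignments have the same number of inner edges. Hence $\operatorname{cost}(z)$ equals a term independent of $z$, minus $\varsigma LN\sqrt n\,\Gamma(z)$, where
$$\Gamma(z)=\frac1{LN\sqrt n}\sum_{\text{edges }ij}G_{ij}\,\mathbb 1[z_i=z_j].\tag{2}$$
We call $\Gamma$ the *gain*. Pruning without rearrangement has expected gain zero. We write $\Gamma_{\rm RP}$ for the expected gain of RePurpose, with ties broken without reference to later layers, and $\Gamma_{\rm OPT}=\mathbb E\max_z\Gamma(z)$.

Following [10], a *Lipschitz algorithm* is a sequence of maps, indexed by $N$, from the weights to probability vectors $\boldsymbol x_i\in\mathbb R^P$, one per non-input neuron, such that:

- the Euclidean Lipschitz constant is bounded in $N$ (it may depend arbitrarily on $P$ and $L$);
- the expected load of every worker in every layer is $n+o(N)$.

Its gain is (2) with $\langle\boldsymbol x_i,\boldsymbol x_j\rangle$ in place of the indicator, which is the mean gain after independent rounding. Typical examples use a bounded number of gradient steps, message passing steps, or softmax sweeps in either direction through the network. Let $\Gamma_{\rm LIP}$ be the supremum of $\limsup_N\mathbb E\,\Gamma$ over this class.

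Our approach can be summarized as follows.

> Counting assignments bounds the gain by $u$. RePurpose gives each neuron the best of $P$ fresh options, which is worth $m_P$. A joint optimizer does better by accepting slightly worse options in one layer and using the resulting freedom to improve the next. A Lipschitz algorithm could gain in a similar way only by spreading the decisions of a layer over a period in which it learns more about the adjacent layers. We show that this costs more than it brings, up to $O(1/u)$.

## 3 Layer-wise versus Joint Restructuring

To first order, looking ahead has no value.

**Theorem 1.** *(i) For fixed $P\ge2$ and $L\ge1$,*
$$\lim_{N\to\infty}\Gamma_{\rm RP}=m_P,\qquad\limsup_{N\to\infty}\Gamma_{\rm OPT}\le\sqrt{2(1-1/P)\log P}.$$
*(ii) If $P\to\infty$ and $N/(P\log P)\to\infty$, then $\Gamma_{\rm RP}$ and $\Gamma_{\rm OPT}$ are both $(1+o(1))u$, uniformly in $L$.*

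For $L=1$, RePurpose is optimal. With one more layer, the optimum moves to the other end of the interval left open by Theorem 1.

**Theorem 2.** *There are absolute constants $C,P_0$ such that, for all $P\ge P_0$ and $L\ge2$,*
$$\liminf_{N\to\infty}\Gamma_{\rm OPT}\ge u-C/u.$$
*This value is reached by optimizing consecutive blocks of two or three layers in turn.*

Our main result is that Lipschitz algorithms cannot find this improvement.

**Theorem 3.** *There are absolute constants $C,P_0$ such that, for all $P\ge P_0$ and $L\ge1$,*
$$m_P\le\Gamma_{\rm LIP}\le m_P+C/u.$$

The proofs are in Appendix A. Combined with (1), the theorems give the following values for $L\ge2$ and $N\to\infty$.

| Method | Square of the gain |
|---|---|
| RePurpose | $2\log P-\log\log P+O(1)$ |
| Best Lipschitz algorithm | $2\log P-\log\log P+O(1)$ |
| Joint optimum | $2\log P+O(1)$ |

Thus RePurpose falls short of the optimum by $(\log\Lambda+O(1))/(2u)$, of which Lipschitz algorithms recover at most $C/u$. These are the claims of the abstract. The error terms are uniform in $L$, $\eta_1$ and $\eta_2$.

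**Remark 1.** Theorems 2 and 3 let $N\to\infty$ at fixed $P$, and we do not optimize their constants. Theorem 3 is unconditional, but it does not cover all polynomial-time algorithms. RePurpose itself is discontinuous, and the lower bound uses a softmax version of it.

**Remark 2.** For fixed $P$, rearrangement saves order $LN^{3/2}$ out of a cost of order $LN^2$. Saving a constant fraction of the cost in a wide trained network therefore requires structure that Gaussian weights lack.

## 4 Numerical Evaluation

We ran no experiments. The table evaluates Theorem 1(i) over the range of worker counts simulated in [1].

| $P$ | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|
| Gain of RePurpose | 0.564 | 1.029 | 1.424 | 1.766 | 2.070 |
| Upper bound on the optimum | 0.833 | 1.442 | 1.908 | 2.280 | 2.591 |
| Guaranteed fraction | 0.67 | 0.71 | 0.74 | 0.77 | 0.79 |

## 5 Conclusion

We determined what is lost by restructuring a random deep network one layer at a time. The loss is asymptotically a $\log\log P/(4\log P)$ fraction of the optimal saving, and it does not grow with the depth. A short exhaustive lookahead removes almost all of it, while Lipschitz algorithms remove almost none. The constant terms in the expansions remain open, as does the case of weights correlated by training.

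## A Proofs of the Main Results

For a neuron $j$ of layer $l$, its *field* toward worker $k$ is $h_{jk}=n^{-1/2}\sum_iG_{ij}$, summed over the neurons $i$ of layer $l-1$ with $z_i=k$. The gain $\Gamma(z)$ is the average of $h_{j,z_j}$ over the non-input neurons.

### A.1 Proof of Theorem 1

*Upper bounds.* Subtracting $1/P$ from each indicator in (2) changes $\Gamma$ by a centered variable that does not depend on $z$. The new coefficients have squares summing to $LNn(1-1/P)$. Also, $\log\mathbb Ee^{sG_{ij}}=(1+o(1))s^2/2$ as $s\to0$. There are at most $P^{LN}$ assignments, so the exponential moment bound for a maximum gives, for $0<\lambda=o(\sqrt n)$,
$$\Gamma_{\rm OPT}\le\frac\Lambda\lambda+(1+o(1))\frac\lambda2\Big(1-\frac1P\Big).$$
Take $\lambda^2=2\Lambda/(1-1/P)$.

*RePurpose.* At layer $l$, the algorithm maximizes $\sum_jh_{j,z_j}$ subject to balance. Given the earlier layers, the $h_{jk}$ are independent normalized sums of $n$ copies of $G_{ij}$.

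For fixed $P$, the central limit theorem gives $\mathbb E\max_kh_{jk}\to m_P$, which bounds the gain from above. Conversely, send every neuron to its best worker, breaking ties at random. The loads are multinomial, so balance is restored by moving $O(\sqrt N)$ neurons in expectation. By Cauchy–Schwarz, this lowers the expected sum of fields by $O(N^{3/4})$. This proves (i).

For (ii), fix $\varepsilon\in(0,1)$ and send the neurons in turn to their best worker that is not yet full. Each of the first $(1-\varepsilon)N$ neurons has at least $\varepsilon P$ available workers, and this set is independent of its fields. Since $u=o(\sqrt n)$, Cramér's moderate deviation theorem gives
$$\mathbb P\big(h_{jk}\ge(1-\varepsilon)u\big)=P^{-(1-\varepsilon)^2+o(1)}.$$
Each such neuron therefore gains at least $(1-\varepsilon-o(1))u$ in expectation. The others have nonnegative expected gain. RePurpose does at least as well, and $\varepsilon$ is arbitrary. ∎

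### A.2 Proof of Theorem 2

We use a second moment over overlap matrices, as in [15, 16], followed by concentration, as in [17]. The new ingredient is a weighting that transfers gain from the first layer of a block to the later ones.

*Reductions.* Every $L\ge2$ is a sum of twos and threes. Given the earlier blocks, each block is a fresh instance with a fixed input assignment. We may thus assume $L\in\{2,3\}$.

We may also take the $G_{ij}$ to be standard Gaussians. Indeed, $\beta^{-1}\log\sum_ze^{\beta LN\Gamma(z)}$ is within $LN\Lambda/\beta$ of $LN\max_z\Gamma(z)$, and its third derivative in each $G_{ij}$ is $O(\beta^2n^{-3/2})$. Replacing the $LN^2$ variables one at a time [18] changes its mean by $o(N)$. Then let $\beta\to\infty$.

*The weighted count.* Fix a large absolute constant $c_0$, and then take $P$ large. Until $c_0$ is chosen in Case 4 below, $C$ does not depend on it. Set
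$$\mu_1=u-(L-1)-\frac{c_0}u,\qquad\mu_l=u+1\quad(l\ge2),\qquad w_l(h)=\frac{\mathbb 1[|h-\mu_l|\le1/2]}{\varphi(h)}.$$
For fixed $z$, the fields $h_j=h_{j,z_j}$ are independent standard Gaussians. Let $\mathcal E_z$ be the event that, for every layer $l$ and worker $k$, the sum of $h_j-\mu_l$ over their $n$ neurons is at most $n^{2/3}$ in absolute value. Writing $l(j)$ for the layer of $j$, define
$$Z=\operatorname*{avg}_z\ \mathbb 1[\mathcal E_z]\prod_jw_{l(j)}(h_j).$$
The weights make each field uniform on its window, so $\mathbb EZ\to1$. If $Z>0$, then $\max_z\Gamma(z)\ge u-c_0/u-o(1)$. We will show that
$$\mathbb EZ^2\le\exp\big(CN/\Lambda+o(N)\big).\tag{3}$$
This implies $\mathbb P(Z>0)\ge e^{-CN/\Lambda-o(N)}$. By Gaussian concentration, $\max_z\Gamma(z)$ exceeds its mean by $t$ with probability at most $e^{-LNt^2/2}$. Hence its mean is at least $u-c_0/u-C/\sqrt\Lambda-o(1)$, as required.

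*Overlaps.* For two assignments $z,z'$, the *cell* $(l,k,k')$ consists of the neurons of layer $l$ with $z_j=k$ and $z'_j=k'$. Denote its size by $ns_l(k,k')$, so that $s_0(k,k')=\mathbb 1[k=k']$. There are polynomially many arrays $s$. By Stirling's formula, a uniformly random pair has a given array with probability $\exp(-n\sum_{l\ge1,k,k'}I(s_l(k,k'))+o(N))$, where
$$I(s)=s\log(Ps)-s+1/P\ \ge\ \max\{0,\ s(\Lambda-1-\log(1/s))\}.$$

The pairs $(h_j,h'_j)$ are independent over $j$. In cell $(l,k,k')$ their correlation is $r=s_{l-1}(k,k')$. We have two ways to bound the contribution of a cell. We drop the index $l$ from $w_l$, $\mu_l$ and $s_l$ while stating them.

First, the joint density divided by $\varphi(h)\varphi(h')$ is at most $(1-r^2)^{-1/2}e^{rhh'/(1-r^2)}$. Thus
$$\mathbb E\,w(h)w(h')\le e^{C/\Lambda}\qquad\text{if }r\le\Lambda^{-2}.\tag{4}$$

Second, put $X_j=(h_j+h_j')/2$ and $\psi(s)=\min(s,1-s)/2$. If both assignments contribute to $Z$, then
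$$\sum_{j\in\text{cell}}(X_j-\mu)\le n\psi(s)+n^{2/3}.$$
To see this for $h_j$, either bound each term of the cell by $1/2$, or use $\mathcal E_z$ and bound the other $n(1-s)$ terms of worker $k$. The same argument applies to $h'_j$. We may therefore insert a factor $e^{-\mu(X_j-\mu)}$ for every neuron of the cell, at a total price of $e^{n\mu\psi(s)+o(N)}$.

On the windows, $w(h)w(h')\le Ce^{\mu^2+2\mu(X-\mu)}$. For $|x-\mu|\le1/2$ we have $x^2\ge\Lambda$, so the density of $X$ at $x$ is at most
$$e^{-x^2/(1+r)}\le\exp\big(-\mu^2/2-\mu(x-\mu)-\Lambda(1-r)/4\big).$$
Hence, for all $r\in[0,1]$,
$$\mathbb E\big[w(h)w(h')e^{-\mu(X-\mu)}\big]\le C\exp\big(\mu^2/2-\Lambda(1-r)/4\big).\tag{5}$$

*One pair of workers.* Fix $(k,k')$. Let $nF$ be the contribution of its $L$ cells to the exponent of $\mathbb EZ^2$, including the terms $-I(s_l)$. Define
$$b=s_1-\psi(s_1),\qquad y_l=s_l+\psi(s_l),\qquad\Delta=\sum_{l=1}^Ls_l(1-s_{l-1}).$$
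We have $\mu_1^2/2\le\Lambda-(L-1)u-c_0+C$, and $\mu_l^2/2=\Lambda+u+1/2$ for $l\ge2$. Using (5) in all $L$ cells gives
$$F\le u\sum_{l=2}^L(y_l-b)-c_0s_1-\frac{\Lambda\Delta}4+\sum_{l=1}^Ls_l\Big(C+\log\frac1{s_l}\Big).\tag{6}$$
Moreover, $\Delta\ge s_l(1-s_{l'})$ whenever $l'<l$. This is a union bound for independent events with probabilities $s_0,\dots,s_L$: if event $l'$ fails and event $l$ occurs, some failure is directly followed by an occurrence.

Let $s_*=\max_{l\ge1}s_l$. There are four cases.

1. **$k\ne k'$ and $s_*\le\Lambda^{-2}$.** Use (4) instead of (5) to get $F\le(C/\Lambda)\sum_ls_l$.

2. **$k\ne k'$ and $s_*>\Lambda^{-2}$.** Here $\Delta\ge s_*$, so $F\le s_*(Cu+C\log\Lambda-\Lambda/4)\le0$.

3. **$k=k'$ and $s_1<1/2$.** Here $b=s_1/2$, and $s_l\le2\Delta$ for $l\ge2$. Since $s\log(1/s)\le s\log\Lambda+1/\Lambda$,
$$F\le s_1(C+\log\Lambda-u/2)+\Delta(Cu-\Lambda/4)+3/\Lambda\le3/\Lambda.$$

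4. **$k=k'$ and $s_1\ge1/2$.** Since $y_l\le1$, we have $y_l-b\le y_l(1-b)\le\frac94s_l(1-s_1)\le\frac94\Delta$. Thus $F\le\Delta(5u-\Lambda/4)-c_0/2+C\le0$, once $c_0$ is large enough.

Each layer satisfies $\sum_{k,k'}s_l(k,k')=P$. The sum of $F$ over all pairs is therefore at most $CP/\Lambda$, which proves (3). ∎

### A.3 Proof of Theorem 3

#### The lower bound

Write the output for layer $l$ as an $N\times P$ matrix $\boldsymbol x^{(l)}$, and define it row by row as
$$\boldsymbol x^{(l)}=\operatorname{softmax}\big(\beta n^{-1/2}(\boldsymbol G^{(l)})^{\mathsf T}\boldsymbol x^{(l-1)}\big).$$
This map is Lipschitz uniformly in $N$ if we first project each $\boldsymbol G^{(l)}$ onto an operator norm ball of radius $O(\sqrt N)$. For a large enough radius, the projection has no effect with high probability.

By induction on $l$, the central limit theorem and the law of large numbers give $(\boldsymbol x^{(l)})^{\mathsf T}\boldsymbol x^{(l)}/n\to\boldsymbol Q_l$ in probability. Here $\boldsymbol Q_0=\boldsymbol I$ and $\boldsymbol Q_l=P\,\mathbb E\,\boldsymbol v\boldsymbol v^{\mathsf T}$, with $\boldsymbol v=\operatorname{softmax}(\beta\boldsymbol g)$ and $\boldsymbol g\sim\mathcal N(0,\boldsymbol Q_{l-1})$. The loads are asymptotically balanced by symmetry, and the gain of layer $l$ tends to $\mathbb E\langle\boldsymbol g,\boldsymbol v\rangle$. As $\beta\to\infty$, every $\boldsymbol Q_l$ tends to $\boldsymbol I$ and this gain tends to $m_P$.

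#### Setup for the upper bound

Fix a $\tau$-Lipschitz algorithm and one worker. Let $x_i\in[0,1]$ be the share of neuron $i$ given to that worker, and put
$$H=n^{-1/2}\sum_{\text{edges }ij}G_{ij}x_ix_j.$$
The gain is the average of $H/(Ln)$ over the workers. By (1), it suffices to show that $\mathbb EH\le Ln(\theta+C/\theta)+o(N)$.

We may assume that the expected load in each layer is exactly $n$. To arrange this, replace $x_i$ by $(1-\delta)x_i$ or $(1-\delta)x_i+\delta$, with a suitable $\delta=o(1)$ for each layer. This changes $\mathbb EH$ by $o(N)$, because $\mathbb E\|\boldsymbol G^{(l)}\|_{\rm op}=O(\sqrt N)$.

Reveal the weights along a standard Brownian motion $\boldsymbol W(t)$ with $\boldsymbol W(1)=\boldsymbol W$. Let $x_i(t)$ and $G_e(t)$ be the conditional expectations at time $t$. Then
$$d\boldsymbol x=\boldsymbol J\,d\boldsymbol W,\qquad dG_e=G'_e\,dW_e,$$
where $\|\boldsymbol J\|_{\rm op}\le\tau$ and $|G'_e|\le\operatorname{Lip}(f)$. The rows of $\boldsymbol J$ are indexed by the non-input neurons. Let $a_i(t)$ be the norm of row $i$, and define the deterministic nondecreasing functions
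$$p(t)=\mathbb EG_e(t)^2,\qquad q_l(t)=\frac1n\sum_{i\in\text{layer }l}\mathbb Ex_i(t)^2,\qquad T_l=p\,(q_{l-1}+q_{l+1}),$$
with $q_0\equiv1$ and $q_{L+1}\equiv0$. Informally, $q_l$ measures how much of layer $l$ has been decided, and the *clock* $T_l$ measures how much is known about its fields.

Extend $p,q_1,\dots,q_L$ linearly to $[-1,0]$ and $[1,2]$, so that each rises from $0$ to $1$ on $[-1,2]$. Let $\xi_l$ have distribution function $q_l$, and set $Y_l=T_l(\xi_l)\in[0,2]$. Finally, let
$$g(y)=\frac{1+y}2-\frac{(y-1)^2}{12}.$$
On $[0,2]$ we have $g(y)\ge\sqrt y$ and $1/3\le g'(y)\le2/3$.

**Lemma 4.** *As $N\to\infty$,*
$$\mathbb EH\le\sum_i\mathbb E\int_0^1a_i\sqrt{T'_{l(i)}}\,dt+o(N).$$

**Lemma 5.** *For $P\ge P_0$ and every layer $l$,*
$$\frac1n\sum_{i\in\text{layer }l}\mathbb E\int_0^1a_i\sqrt{T_l'}\,dt\le\theta\,\mathbb Eg(Y_l)+\frac C\theta\big(1+\operatorname{Ent}\lceil\Lambda Y_l\rceil\big).$$

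**Lemma 6.** *There are numbers $M_l\ge0$ such that*
$$\operatorname{Ent}\lceil\Lambda Y_l\rceil\le C+\log(1+\Lambda M_l),\qquad\sum_{l=1}^L\mathbb Eg(Y_l)\le L-\frac1{96}\sum_{l=1}^LM_l.$$

Together, the lemmas give
$$\frac{\mathbb EH}n\le L\theta+\sum_{l=1}^L\Big[\frac C\theta\big(1+\log(1+\Lambda M_l)\big)-\frac{\theta M_l}{96}\Big]+o(1).$$
Since $\theta^2\ge\Lambda$ for large $P$, each bracket is at most $C/\theta$. This proves the theorem, and it remains to prove the lemmas.

#### Proof of Lemma 4

Following the Doob martingale of an algorithm, and controlling its increments by random matrix estimates that hold uniformly, is the strategy of [10, 11]. Those works credit the uniformity idea to Subag. We give a direct proof for our model, using a dual certificate modeled on Lehner's norm formula [19].

Let $\boldsymbol A$ be the symmetric matrix on the non-input neurons with $A_{ij}=G_{ij}(t)/\sqrt n$ on edges and zero elsewhere. Let $K_{i,e}=G'_e(t)x_j(t)/\sqrt n$ if $e=ij$, and $K_{i,e}=0$ if $e$ does not contain $i$. By Itô's formula,
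$$\mathbb EH=\int_0^1\mathbb E\Psi(t)\,dt,\qquad\Psi=\langle\boldsymbol J,\boldsymbol K\rangle+\tfrac12\langle\boldsymbol J,\boldsymbol A\boldsymbol J\rangle.$$
We have $\mathbb E|\Psi(t)|=O(N)$ uniformly in $t$. By the reverse Fatou lemma, it suffices to bound $\mathbb E\Psi(t)$ for each fixed $t\in(0,1)$. In this proof, implied constants may depend on everything except $N$.

*Step 1: concentration.* Let $R_l=n^{-1}\sum_{i\in\text{layer }l}a_i^2$, with $R_0=R_{L+1}=0$. Then $\mathbb ER_l=q_l'$. As a function of $\boldsymbol w=\boldsymbol W(t)$,
$$\boldsymbol J=(1-t)^{-1/2}\,\mathbb E\big[\boldsymbol x(\boldsymbol w+\sqrt{1-t}\,\boldsymbol g)\,\boldsymbol g^{\mathsf T}\big],$$
with $\boldsymbol g$ standard Gaussian. By Bessel's inequality, this map is $\tau/\sqrt{1-t}$-Lipschitz in Frobenius norm. Since $\|\boldsymbol J\|_F=O(\sqrt N)$, the Gaussian Poincaré inequality gives $\operatorname{Var}R_l=O(1/N)$. Likewise, $n^{-1}\sum_{i\in\text{layer }l}x_i(t)^2$ has variance $O(1/N)$.

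Put $\kappa_i=p'(q_{l-1}+q_{l+1})$ for $i$ in layer $l$. We claim that
$$\mathbb E\|\boldsymbol K\boldsymbol K^{\mathsf T}-\operatorname{diag}(\kappa)\|_F=O(1).\tag{7}$$
The off-diagonal entries are $O(1/N)$. The diagonal entries are $n^{-1}\sum_j(G'_{ij})^2x_j(t)^2$. The variables $(G'_e)^2-p'$ are independent, centered and bounded, so their matrix has expected operator norm $O(\sqrt N)$. We may thus replace $(G'_{ij})^2$ by $p'$, and the last variance bound gives (7).

*Step 2: a uniform random matrix bound.* Fix a finite set $\mathcal A\subset(0,\infty)$ and $\varepsilon>0$. For $\alpha\in\mathcal A^{LN}$, define
$$S_{ij}=\mathbb EA_{ij}^2,\qquad D_i=\frac1{\alpha_i}+\sum_jS_{ij}\alpha_j,\qquad\boldsymbol X=\boldsymbol D^{-1/2}\boldsymbol A\boldsymbol D^{-1/2},$$
where $\boldsymbol D=\operatorname{diag}(D_i)$. Let $\chi(\lambda)=1/(\varepsilon+(1-\lambda)_+)$.

The entries of $\boldsymbol X$ are independent up to symmetry, centered, and $O(N^{-1/2})$. Wigner's count of closed walks [20, §2.1] leaves only the walks around trees. It gives, uniformly in $i$ and $\alpha$,
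$$\mathbb E(\boldsymbol X^{2r+1})_{ii}=o(1),\qquad\mathbb E(\boldsymbol X^{2r})_{ii}=c_i(r)+o(1),$$
where
$$c_i(0)=1,\qquad c_i(r+1)=\sum_{r'+r''=r}c_i(r')\sum_j\frac{S_{ij}}{D_iD_j}c_j(r'').$$
The numbers $y_i=D_i\alpha_i$ satisfy $y_i=1+y_i\sum_jS_{ij}y_j/(D_iD_j)$. Induction on partial sums then shows that $\sum_rc_i(r)\le y_i$.

Consider any limit of the mean spectral measures of $\boldsymbol X$ at $i$, along a sequence of $(N,\alpha,i)$ with $y_i\to y$. Its odd moments vanish and its even moments sum to at most $y$. It is therefore supported on $[-1,1]$, where $\chi(\lambda)=\sum_r\lambda^r/(1+\varepsilon)^{r+1}$. Consequently, uniformly in $i$ and $\alpha$,
$$\mathbb E[(\boldsymbol X-\boldsymbol I)_+]_{ii}=o(1),\qquad\mathbb E\chi(\boldsymbol X)_{ii}\le D_i\alpha_i+o(1).$$

A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Hence $\operatorname{tr}(\boldsymbol X-\boldsymbol I)_+$ and $\sum_i\kappa_i\chi(\boldsymbol X)_{ii}/D_i$ are $O(1)$-Lipschitz functions of $\boldsymbol W(t)$. There are $e^{O(N)}$ choices of $\alpha$, so by Gaussian concentration their largest deviation from the mean has expectation $O(\sqrt N)$. Thus
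$$\mathbb E\max_\alpha\operatorname{tr}(\boldsymbol X-\boldsymbol I)_+=o(N),\qquad\mathbb E\max_\alpha\sum_i\kappa_i\Big(\frac{\chi(\boldsymbol X)_{ii}}{D_i}-\alpha_i\Big)\le o(N).\tag{8}$$

*Step 3: completing the square.* We have $\boldsymbol X=(1+\varepsilon)\boldsymbol I-\chi(\boldsymbol X)^{-1}+(\boldsymbol X-\boldsymbol I)_+$. Completing the square in $\boldsymbol D^{1/2}\boldsymbol J$ gives, for every $\alpha$,
$$2\Psi\le(1+\varepsilon)\sum_iD_ia_i^2+\tau^2\|\boldsymbol D\|_{\rm op}\operatorname{tr}(\boldsymbol X-\boldsymbol I)_++\operatorname{tr}\big(\chi(\boldsymbol X)\boldsymbol D^{-1/2}\boldsymbol K\boldsymbol K^{\mathsf T}\boldsymbol D^{-1/2}\big).$$
Apply (7) and (8), noting that $\|\chi(\boldsymbol X)\|_F=O(\sqrt N)$. Letting $\varepsilon\to0$ after $N\to\infty$, we obtain
$$2\,\mathbb E\Psi\le\mathbb E\min_\alpha\sum_i(D_ia_i^2+\kappa_i\alpha_i)+o(N)=\mathbb E\min_\alpha\sum_i\Big(\frac{a_i^2}{\alpha_i}+\alpha_i\Big[\kappa_i+\sum_jS_{ij}a_j^2\Big]\Big)+o(N).$$
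For $i$ in layer $l$, the bracket equals $\kappa_i+p(R_{l-1}+R_{l+1})$. By Step 1, this differs from $T_l'$ by $o(1)$ in $L^1$. Both $a_i$ and $T_l'$ are bounded independently of $N$. A suitable finite $\mathcal A$ therefore makes $\min_{\alpha_i\in\mathcal A}(a_i^2/\alpha_i+\alpha_iT'_l)$ uniformly as close to $2a_i\sqrt{T_l'}$ as we wish. ∎

#### Proof of Lemma 5

Choose a neuron of layer $l$ uniformly at time zero, and drop the indices $i$ and $l$. Then $x(t)\in[0,1]$ is a martingale with mean $1/P$, and $dx=a\,db$ for a Brownian motion $b$. The quantity to bound is $P\,\mathbb E\int_0^1a\sqrt{T'}\,dt$.

Let $B(t)=\int_0^t\sqrt{T'}\,db$, a Brownian motion run with clock $T$. Define a probability measure by $d\mathbb Q=P\,x(1)\,d\mathbb P$. Then $\mathbb Q\le P\cdot\mathbb P$ and $\mathbb E_{\mathbb Q}x(t)=q(t)$.

*A decision time.* Draw an independent $U$, uniform on $(0,1/2)$, at time zero. Let
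$$\zeta=\min\big(1,\ \inf\{t:x(t)\ge U\}\big),\qquad F(t)=\mathbb Q(\zeta\le t).$$
For $t<1$, the conditional probability of $\zeta\le t$ given the path is $\omega=\min(1,2\max_{s\le t}x(s))$. Checking $\omega=1$ and $\omega<1$ separately gives $\omega-x(t)\ge\omega(1-x(t))/2$. Hence
$$F(t)-q(t)\ge\tfrac12\,\mathbb E_{\mathbb Q}\big[(1-x(t))\,\mathbb 1[\zeta\le t]\big]\ge0.\tag{9}$$
Let $\widetilde Y$ have the law of $T(\zeta)$ under $\mathbb Q$. By (9), and since $T=0$ on $[-1,0]$, we can couple it to $Y$ so that $\widetilde Y\le Y$. Moreover,
$$d:=\mathbb E(Y-\widetilde Y)\ge\int_0^1(F-q)\,dT.$$

*After the decision.* For any $v>0$,
$$a\sqrt{T'}\le\frac{a^2}{2v\,x(1-x)}+\frac v2\,x(1-x)T'.$$
The first term is read as zero after $x$ is absorbed at $0$ or $1$. Let $h_2$ be the binary entropy. It satisfies $h_2''(x)=-1/(x(1-x))$ and $h_2(x)\le x\log(e/x)$. Itô's formula, with localization, gives
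$$P\,\mathbb E\int_\zeta^1\frac{a^2\,dt}{2x(1-x)}\le P\,\mathbb E[h_2(x(\zeta));\zeta<1]\le\mathbb E_{\mathbb Q}\log(e/U)\le3.$$
By (9), $P\,\mathbb E\int_\zeta^1x(1-x)\,dT\le2d$. Taking $v=\theta/6$, we get
$$P\,\mathbb E\int_\zeta^1a\sqrt{T'}\,dt\le\frac{18}\theta+\frac{\theta d}6.\tag{10}$$

*Before the decision.* By optional stopping,
$$P\,\mathbb E\int_0^\zeta a\sqrt{T'}\,dt=P\,\mathbb E\,x(\zeta)B(\zeta)=\mathbb E_{\mathbb Q}B(\zeta).$$
Put $\nu=\lceil\Lambda T(\zeta)\rceil$, $\pi_j=\mathbb Q(\nu=j)$ and $y_j=\min(j/\Lambda,2)$. On $\{\nu=j\}$ we have $B(\zeta)\le B_j^*:=\max\{B(t):T(t)\le y_j\}$. By the reflection principle, $\mathbb P(B_j^*>s\sqrt{y_j})\le2\bar\Phi(s)$.

For $\pi_j>0$, take $\theta_j=\theta+\theta^{-1}\log(1/\pi_j)$. Since $\bar\Phi(\theta+s)\le e^{-\theta s}/P$,
$$\mathbb E_{\mathbb Q}[B(\zeta);\nu=j]\le\pi_j\theta_j\sqrt{y_j}+P\,\mathbb E(B_j^*-\theta_j\sqrt{y_j})_+\le\pi_j\sqrt{y_j}\,(\theta_j+2/\theta).$$
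In the coupling, $\sqrt{y_\nu}\le g(\widetilde Y)+1/\Lambda\le g(Y)-(Y-\widetilde Y)/3+1/\Lambda$. Summing over $j$ and using $\theta^2\le2\Lambda$ gives
$$\mathbb E_{\mathbb Q}B(\zeta)\le\theta\,\mathbb Eg(Y)-\frac{\theta d}3+\frac C\theta(1+\operatorname{Ent}\nu).\tag{11}$$

The nonnegative integer $\lceil\Lambda Y\rceil-\nu$ has mean at most $1+\Lambda d$. Geometric laws maximize entropy for a given mean, so
$$\operatorname{Ent}\nu\le\operatorname{Ent}\lceil\Lambda Y\rceil+1+\log(2+\Lambda d).$$
Now add (10) and (11). The terms involving $d$ total at most $(C/\theta)\log(2+\Lambda d)-\theta d/6\le C/\theta$. ∎

#### Proof of Lemma 6

All integrals are over $[-1,2]$. Define
$$V_*=\sum_{l=1}^L\int q_{l-1}q_l\,dp,\qquad V_l=\int(T_l-1)^2\,dq_l,\qquad V_0=V_{L+1}=0,$$
$$M_l=\int q_l(q_{l-1}+q_{l+1})\,dp+4V_{l-1}+4V_{l+1}.$$
Integration by parts gives
$$\sum_l\mathbb EY_l=\sum_{l=1}^L\int p\,d(q_{l-1}q_l)=L-V_*.$$
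Hence $\sum_l\mathbb Eg(Y_l)=L-V_*/2-\sum_lV_l/12$. Since $\sum_lM_l\le2V_*+8\sum_lV_l$, the second assertion follows.

For the first, fix $l$. For each $m\in\{l-1,l+1\}\cap[1,L]$, choose $t_m$ with $T_m(t_m)=1$. Such a time exists because $T_m$ is continuous, $T_m(-1)=0$ and $T_m(2)\ge1$. Necessarily $p(t_m)\ge1/2$. All functions involved are nondecreasing, so on either side of $t_m$,
$$|T_m(t)-1|\ge\tfrac12|q_l(t)-q_l(t_m)|.$$
Let $\delta(t)$ be the distance from $q_l(t)$ to the set consisting of $0$ and these at most two values $q_l(t_m)$. Then $\delta^2\le q_l$ and $\delta^2\le4(T_m-1)^2$. Since $dT_l=(q_{l-1}+q_{l+1})\,dp+p\,dq_{l-1}+p\,dq_{l+1}$, it follows that
$$\int\delta^2\,dT_l\le M_l.\tag{12}$$

Define the integer $R\ge0$ by $2^{-R-1}<\delta(\xi_l)\le2^{-R}$. The variable $q_l(\xi_l)$ is uniform on $[0,1]$, so $\mathbb P(R=r)\le6\cdot2^{-r}$. Thus $R$ has bounded mean and bounded entropy.

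The times $t$ with $2^{-r-1}<\delta(t)\le2^{-r}$ form at most six intervals. By (12), the total increase of $T_l$ on them is at most $4^{r+1}M_l$. Given $R=r$, the variable $\lceil\Lambda Y_l\rceil$ therefore takes at most $12+4^{r+1}\Lambda M_l$ values. We conclude that
$$\operatorname{Ent}\lceil\Lambda Y_l\rceil\le\operatorname{Ent}R+\mathbb E\log\big(12+4^{R+1}\Lambda M_l\big)\le C+\log(1+\Lambda M_l).\qquad∎$$
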